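# Exponential Sample Complexity of Box–Jenkins Identification Without a Stability Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many data points are needed to identify a stable Box–Jenkins system, started from rest and driven by Gaussian noise, when quality is measured by the expected quadratic prediction error criterion. Let $m$ be the plant order and $n\le m$ the noise order, with $n$ above an absolute constant. For methods that return a model of these orders, the number required in the worst case over inputs and pole locations is $(2m/n)^{\Theta(n)}$. The lower bound holds for every such method, although the model class contains the true system. It uses poles at distance of order $1/N$ from the unit circle, where $N$ is the number of data points, and it holds for a step input when $m\ge 2n$. Allowing $d$ extra orders in the noise model divides the exponent of the lower bound by $d+1$. The upper bound is attained by the prediction error method.**

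***Index Terms*—Box–Jenkins models, finite sample, minimax lower bounds, prediction error methods, system identification.**

## I. Introduction

Campi and Weyer [3] bounded, for every number $N$ of data points, the expected cost of the prediction error estimate in excess of that of the best model. Their bound decays as $N^{-1/2}$ and contains the factor $2^{4\tilde n}(1-\eta)^{-4\tilde n-1}$, where $\tilde n$ bounds the orders and $\eta$ bounds the pole radii. Since it concerns the cost and not the parameters, it needs neither identifiability nor excitation.

When the model class contains the true system, one might expect the exponential factor to be an artifact of the analysis, or at worst a defect of the particular estimate. We show that it is neither. Theorem 4.1 gives systems for which every method returning a model of the correct noise order has exponentially large excess cost. For large orders, this persists from $N=m^4$ until $N$ exceeds either the time constant $1/(1-\eta)$ or an exponential in the order. Theorem 4.2 shows that an exponential number of data points is always enough, whatever the input and however close the poles are to the unit circle.

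Section I-A explains the mechanism, and Section I-B reviews earlier work. Sections II and III give the setting and the criterion. The results are stated in Section IV and proved in the appendices.

### A. A Motivating Example

Let the input be a sum of $J$ sinusoids, and let the plant be an unknown finite impulse response of order $2J$, in steady state. Let the disturbance be
$$e(t)+a_1\cos\omega t+a_2\sin\omega t,$$
where $\omega$ is one of the input frequencies and $a_1,a_2$ are independent zero mean Gaussian variables with a large variance.

The plant can produce any amplitude and phase at each input frequency, so one record does not reveal which frequency is disturbed. The expected cost, however, averages over $a_1$ and $a_2$. It is small only if the inverse noise model nearly vanishes at $\omega$. Two poles suffice if $\omega$ is known, but they cannot cover all $J$ candidates.

This example is only an illustration, and it lies outside the setting of [3]. In a system started from rest, a resonance has to be built up by the innovations, and its effect on neighboring frequencies normally reveals its location. We construct exponentially strong resonances that leave almost no such trace.

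### B. Relation to the Existing Literature

Much of the work since [3] has reduced the role of the stability margin. Least squares identifies fully observed systems without a mixing assumption [10]. For correctly specified regression, mixing can often be confined to a burn-in time [18]. Stamouli, Ziemann, and Pappas [11] obtain the asymptotically correct rate for the prediction error method, after a burn-in that depends on mixing and identifiability constants. Theorem 4.1 gives a lower bound on the burn-in for Box–Jenkins models.

The closest exponential lower bounds are those of Tsiamis and Pappas [12] for parameter error; see also [1]. They rest on systems with distant parameters but nearly identical data distributions, and they do not bound the prediction cost from below. For prediction on an independent record, Tu, Frostig, and Soltanolkotabi [14] prove a lower bound quadratic in the state dimension and discuss an extension to Jordan blocks. Lower bounds involving the mixing time are given in [2] for regression on Markov chains. We know of no earlier exponential minimax lower bound on the prediction cost of a correctly specified scalar linear system. Online guarantees such as [4] use long autoregressions evaluated along the observed record, so they do not conflict with our result.

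Several ingredients are borrowed. That deterministic regressors can absorb stochastic trends is due to Phillips [7], [8]. Comparing mixtures of distributions is a standard minimax technique [13]. Our upper bound starts from the Hellinger analysis of maximum likelihood [16], applied to autoregressions in [17]. Annihilating polynomials in a power of the shift, as in Lemma C.2, are used in [9]. The main new steps are the hidden resonance (Lemmas A.1 and A.2) and the proof that no single model copes with most of its possible locations (Lemma A.3).

## II. The Identification Setting

### A. The Data Generation Mechanism

Write $z$ for the backward shift. The data are
$$y(t)=G_0u(t)+H_0e(t),\qquad t=1,\dots,N.$$
The input $u$ is known and deterministic, the $e(t)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and all signals vanish for $t\le0$.

We identify a signal $x$ with the series $\sum_{t\ge0}x(t+1)z^t$ modulo $z^N$. Subscripts denote coefficients of such series. A transfer function $F$ acts as an $N\times N$ lower triangular Toeplitz matrix $T(F)$. Norms are Euclidean for signals and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

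### B. Model Class

We call the numbers $\lambda$ in a factorization $\prod(1-\lambda z)$ the *roots* of that polynomial. For $\eta\le1$, the class $\mathcal M(m,n,\eta)$ consists of the Box–Jenkins models [6]
$$\theta=(G,H),\qquad G=B/A,\qquad H=C/D,$$
with real polynomials such that:

- $\deg A,\deg B\le m$ and $\deg C,\deg D\le n$;
- $B(0)=0$ and $A(0)=C(0)=D(0)=1$;
- the roots of $A$, $C$, and $D$ have modulus at most $\eta$.

The true system $\theta_0=(G_0,H_0)$ always belongs to this class.

A *method of noise order $n'$* is a measurable, possibly randomized, map from the data to a model $\hat\theta_N$ in $\bigcup_{m'}\mathcal M(m',n',1)$. It may know $m,n,\eta,\sigma$, and it may use any plant order.

## III. The Identification Criterion

The prediction error is $\epsilon(\cdot,\theta)=H^{-1}(y-Gu)$. The empirical and expected costs are
$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),\qquad \overline V_N(\theta)=\frac1N\sum_{t=1}^NE\epsilon^2(t,\theta).$$
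Put $S=H^{-1}H_0$ and $r=T(H^{-1}(G_0-G))u$, so that $\epsilon=T(S)e+r$. Since $S(0)=1$, the true system minimizes $\overline V_N$, with value $\sigma^2$. The quantity bounded in [3] is therefore the value at $\hat\theta_N$ of the excess cost
$$\mathcal E_N(\theta)=\overline V_N(\theta)-\sigma^2=\frac{\sigma^2\|T(S)-I\|_F^2+\|r\|^2}{N}.\tag{1}$$

## IV. Bounds on the Attainable Model Quality

*Theorem 4.1:* There are absolute constants $c_1>0$ and $n_*$ with the following property. Let $m\ge n\ge n_*$ and $d\ge0$ be integers, let $\eta<1$, and suppose that
$$m^4\le N\le\min\left\{\frac1{1-\eta},\ \left(\frac{2m}n\right)^{c_1n/(d+1)}\right\}.\tag{2}$$
Then there is an input with $|u(t)|\le1$ such that, for every method of noise order $n+d$, some system in $\mathcal M(m,n,\eta)$ gives
$$\Pr\left\{\mathcal E_N(\hat\theta_N)\ge\sigma^2\left(\frac{2m}n\right)^{c_1n}\right\}\ge0.9.$$
If $m\ge2n$, the input can be the unit step. In that case the plant numerator can also be taken as $B_0=b_1z\prod(1-\lambda z)$ with all $|\lambda|<16$ and $|b_1|=O(\sigma\sqrt m)$.

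*Proof:* See Appendix A. □

*Theorem 4.2:* There is an absolute constant $c_2\ge1$ with the following property. Let $m\ge n\ge1$ and $p\ge1$ be integers, and let $N\ge c_2pm$. Take any input and any system in $\mathcal M(m,n,1)$. With probability at least $1-N^{-m}$, every $\theta\in\mathcal M(m,n,1)$ with $V_N(\theta)\le V_N(\theta_0)$ satisfies
$$\mathcal E_N(\theta)\le\sigma^2\left(\frac{c_2pm}{n}\right)^{24n}N^{-1+1/p}.$$

*Proof:* See Appendix B. □

Theorem 4.2 applies in particular to the prediction error estimate. That estimate exists, since minimization over $B$ is a least squares problem of constant rank and $(A,C,D)$ ranges over a compact set.

Call $N$ *sufficient* if, for every input and every $\eta<1$, some method with values in $\mathcal M(m,n,1)$ achieves $\mathcal E_N\le\sigma^2$ with probability at least $1/2$ on each system in $\mathcal M(m,n,\eta)$. Let $N_*(m,n)$ be the least integer from which all $N$ are sufficient.

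*Corollary 4.3:* For $m\ge n$ and $n$ above an absolute constant,
$$(2m/n)^{c_1n}\le N_*(m,n)\le(3c_2m/n)^{48n}.$$

*Proof:* The upper bound is Theorem 4.2 with $p=2$. For the lower bound, apply Theorem 4.1 with $d=0$, $N=\lfloor(2m/n)^{c_1n}\rfloor$, and $\eta=1-1/N$. Condition (2) holds for large $n$ because $m^4\le(2m/n)^{4+4\log_2n}$. □

These results delimit the possible improvements of [3] in three ways.

First, take $m=2n$, $N=m^4$, and $\eta=1-1/N$. The orders, the time constant, the input bound, and the bounds on the numerator are then all polynomial in $n$, while the excess cost is at least $\sigma^24^{c_1n}$. Hence no bound that is valid for all $N$ can be polynomial in these quantities, for any method of noise order $n$.

Second, the pole radius, the plant gain, and the input amplitude can all be removed from the bound for correctly specified models. The price is a sample size exponential in the noise order. For a fixed large noise order, the sample size is polynomial in the plant order, with degree proportional to $n$.

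Third, mild overparameterization does not remove the difficulty. For $m=n$, a polynomial sample size that is uniform in $\eta$ requires $d$ to be at least of order $n/\log n$.

## V. Conclusion and Discussion

We have determined the worst-case sample complexity of correctly specified Box–Jenkins identification, for $m\ge n$ and large $n$, up to a constant in the exponent. The obstruction is that an unknown plant can conceal a disturbance which a noise model of the correct order has to locate.

The constants produced by the proof are poor, so the lower bound describes growth rates and not low-order practice. It concerns particular inputs, including the step, and it leaves open whether input design avoids the problem. It also says nothing about methods whose noise order is a large multiple of $n$.

## Appendix A: Proof of the Lower Bound

By scaling, take $\sigma=1$. The symbol $\kappa$ denotes absolute constants that may change from line to line. For a small absolute constant $\alpha\le1/6$, put
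$$k=\lfloor\alpha n\rfloor,\quad \ell=n-4k,\quad h=k/n,\quad M=\lfloor m/2\rfloor,\quad K=(M/k)^{1/9},$$
$$\varrho=e^{-2/N},\qquad \tau=Kk/N,\qquad w=K^6\tau,\qquad R=Kw=\frac{M}{KN}.$$
No $\kappa$ depends on $\alpha$. Since $K^9\ge m/(3\alpha n)$, we can first choose $\alpha$ so that $K$ exceeds any required absolute constant. We then choose $n_*$ large.

Set $c_1=\alpha^2/288$. As $K^9\ge2m/n$ and $hk\ge\alpha^2n/4$, condition (2) gives
$$N^{d+1}\le(2m/n)^{c_1n}\le K^{hk/8},\qquad kw\le\frac1{K^2\sqrt N}.\tag{3}$$
It also gives $d\le n$, $w\le h$, and $\varrho\le1-1/N\le\eta$.

Lemma A.1 constructs the resonances, Lemma A.2 hides them, and Lemma A.3 shows that no model suits most of them.

*Lemma A.1:* For $\omega\in[w,2w]$ there is a real polynomial $D_\omega$ of degree $4k$, continuous in $\omega$ and with $D_\omega(0)=1$, such that:

1. every root satisfies $|\lambda|\le\varrho$ and $|1-\lambda|\le6w$;
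2. $k$ of the roots equal $\varrho e^{i\omega}$;
3. for $|z|=1$ and $|z-1|\ge R$, the function $W_\omega=(1-\varrho z)^{4k}/D_\omega$ satisfies $\big||W_\omega(z)|-1\big|\le\kappa/(K\sqrt N)$.

*Proof:* Let $X(z)=\varrho+\varrho^{-1}-z-z^{-1}$. Then $0\le X(1)\le5/N^2$ and
$$X(z)=X(1)-\frac{(1-z)^2}{z},\qquad(1-\lambda z)(1-\lambda/z)=\lambda\,(X(z)-X(\lambda)).\tag{4}$$
If $\lambda=e^{i\phi-a}$ with $0\le a\le2/N$, then $\operatorname{Re}X(\lambda)\ge2(1-\cos\phi)\ge\sin^2\phi$ and $|\operatorname{Im}X(\lambda)|\le5|\sin\phi|/N$. Hence
$$|\arg X(\lambda)|\le\frac{8}{N\sqrt{|X(\lambda)|}}\qquad\text{if }\varrho\le|\lambda|\le1\text{ and }X(\lambda)\ne0.\tag{5}$$

Put $\xi=X(\varrho e^{i\omega})$. By (4), $w^2/2\le|\xi|\le5w^2$. By (5) and $Nw=K^7k$, we have $|\arg\xi|\le1/(2k)$. Define real numbers $q_j$ and polynomials $Q,F$ by
$$(1-\xi x)^{-k}(1-\bar\xi x)^{-k}=\sum_{j\ge0}q_jx^j,$$
$$Q(x)=\sum_{j=0}^{2k}q_jx^{2k-j},\qquad F(x)=(x-\xi)^k(x-\bar\xi)^kQ(x).$$
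Each $q_j$ is a sum of $a_j=\binom{2k+j-1}{j}\le2^{2k+j}$ monomials of degree $j$ in $\xi,\bar\xi$. Thus, for $y=|\xi/x|\le1/4$,
$$\left|F(x)/x^{4k}-1\right|\le(1+y)^{2k}\sum_{j>2k}2^{2k+j}y^j\le(5y)^{2k}.\tag{6}$$
In particular, every zero of $F$ has $|x|\le5|\xi|$.

For $j\le2k$ these monomials have arguments in $[-1,1]$, so $a_j|\xi|^j/2\le q_j\le a_j|\xi|^j$. Positivity shows that $Q$ has no zero with $|\arg x|\le1/(2k)$. Since $a_j$ increases with $j$, the constant term of $Q$ exceeds the sum of the moduli of the other terms when $|x|\le|\xi|/3$. So $Q$ has no zero there either.

Write each zero of $Q$ as $X(\lambda)$ with $|\lambda|\le1$. If $|\lambda|\ge\varrho$, then (5) bounds its argument by $20/(Nw)\le1/(2k)$, which is impossible. Hence $|\lambda|<\varrho$. These $2k$ numbers are uniquely determined, closed under conjugation, and continuous in $\omega$ as a multiset. Together with $k$ copies of each of $\varrho e^{\pm i\omega}$, they are taken as the roots of $D_\omega$. By (4), each root satisfies $|1-\lambda|^2\le5|\xi|+X(1)\le36w^2$. This proves the first two claims.

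On the unit circle, (4) gives
$$|W_\omega(z)|^{-2}=\frac{F(X(z))}{X(z)^{4k}}\prod_\lambda\frac\lambda\varrho.$$
The product is within $\kappa kw$ of one. If $|z-1|\ge R$, then $X(z)\ge K^2w^2$, so by (6) the first factor is within $(25/K^2)^{2k}$ of one. The third claim now follows from (3). ∎

Let $\mathcal P$ be the $M$-dimensional space of signals $zb(z)/(1-\varrho z)^M$ with $b$ real and $\deg b<M$. Let $P$ be the orthogonal projection onto $\mathcal P$.

*Lemma A.2:* Let $v=T(W_\omega)e$. On $\mathcal P^\perp$, the covariance of $(I-P)v$ is within $\kappa/(K\sqrt N)$ of the identity in spectral norm.

*Proof:* The space $\mathcal P$ is spanned by the coefficient sequences $\mathbf 1_{t\ge1}t^j\varrho^t$ with $j<M$. So $\mathcal P^\perp$ is the orthogonal sum of the constant polynomials and the polynomials of degree less than $N$ divisible by $z(z-\varrho)^M$. Let $Y$ be of the second kind, with $\|Y\|=1$.

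On $|z-\varrho|=M/N$ we have $|Y|\le\sqrt Ne^M$. The maximum principle applied to $Y/(z-\varrho)^M$ gives
$$|Y(z)|\le\sqrt N(3e/K)^M\qquad\text{for }|z-1|\le2R.$$
Moreover, $W_\omega(1/z)=\prod_\lambda(z-\varrho)/(z-\lambda)$ has modulus at most $16^k$ for $|z-1|\ge R$. Put $\gamma=16^k\sqrt N(3e/K)^M$. By (3) and $M=K^9k$, we have $\gamma\le1/(K\sqrt N)$.

The signal $a=T(W_\omega)^{\mathsf T}Y$ is the polynomial part of $W_\omega(1/z)Y(z)$. All poles of this rational function lie in $|z-1|<R$. Cauchy's formula therefore gives, for $|z-1|\ge2R$,
$$|W_\omega(1/z)Y(z)-a(z)|=\left|\frac1{2\pi i}\oint_{|\zeta-1|=R}\frac{W_\omega(1/\zeta)Y(\zeta)}{z-\zeta}\,d\zeta\right|\le\gamma.\tag{7}$$
Hence $|a|\le2\gamma$ on $|z-1|=2R$, and also inside that circle, where $|Y|\le\gamma$. Outside it we use (7) and Lemma A.1. On the whole unit circle we obtain
$$\big||a|-|Y|\big|\le\frac{\kappa|Y|}{K\sqrt N}+2\gamma.$$
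By Parseval's identity, $\operatorname{Var}\langle Y,v\rangle=\|a\|^2$ is within $\kappa/(K\sqrt N)$ of one.

Finally, $v_0=e_0$ has variance one, and its covariance with $\langle Y,v\rangle$ is $a(0)$. Since $Y(0)=0$, (7) gives $|a(0)|\le\gamma$. ∎

The noise systems we use are
$$H_\omega=\frac1{D_\omega\Pi},\qquad\Pi=(1+\varrho z)^\ell.$$
The factor $\Pi$ forces a good model to spend most of its roots away from $z=1$.

*Lemma A.3:* Fix a noise model $C/D$ of order at most $n+d$, with roots in the closed unit disc. Let $\omega$ be uniform on $[w,2w]$, and put
$$S=\frac{D}{CD_\omega\Pi},\qquad\Lambda=\sum_{t<N/2}|S_t|.$$
Then $2\Lambda\ge K^{hk/4}$ with probability at least $0.95$.

*Proof:* Let $D$ have $n_-$ roots with negative real part and $n_+$ other roots. For the latter, put $\delta_\lambda=\min\{1,|e^{i\omega}-\lambda|/w\}$. Then $\Pr\{\delta_\lambda\le x\}\le\pi x$, so $E\log(1/\delta_\lambda)\le3$. By Markov's inequality, with probability at least $0.95$,
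$$\prod\delta_\lambda\ge e^{-60n_+}.\tag{8}$$
Fix such an $\omega$, and suppose that $2\Lambda<K^{hk/4}$. We derive a contradiction in four steps. Note that $S$ has at most $5n$ factors.

*Step 1: the interior of the disc.* For $|z|\le1-h/2$, bounding each factor gives $|S|\ge(2n)^{-5n}$. For large $n$,
$$(2n)^{-5n}e^{Nh/4}/(5n)\ge m^n\ge K^k,$$
because $Nh\ge m^3$. Lemma C.1, with $h/2$ in place of $\tau$, thus gives $|S|\le2\Lambda$ on $|z|=1-h/2$.

The function $\log(2\Lambda/|S|)$ is therefore nonnegative and harmonic in that disc, with value $\log2\Lambda$ at zero. Harnack's inequality gives
$$|S(z)|\ge(2\Lambda)^{-4/h}\ge K^{-k}\qquad\text{for }|z|\le1-h.\tag{9}$$
Also, $K^{-5k}e^{Kk/2}/(5n)\ge K^k$. By Lemma C.1 and (9), for every $|\zeta|=1$,
$$\min_{1-h\le x\le1-\tau}|S(x\zeta)|\ge K^{-5k}\quad\Longrightarrow\quad|S((1-\tau)\zeta)|<K^k.\tag{10}$$

*Step 2: single factors.* For $1-h\le x\le1-\tau$ and $|\lambda|\le1$, let
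$$\psi_\lambda=\frac{|1-\lambda x\zeta|}{|1-\lambda(1-h)\zeta|}.$$
Then $|S(x\zeta)|$ equals $|S((1-h)\zeta)|$ multiplied by the $\psi_\lambda$ of $D$ and divided by those of $CD_\omega\Pi$. We have
$$\psi_\lambda\le e^{2h},\qquad\frac1{\psi_\lambda}\le1+\frac{h-(1-x)}{|1-\lambda x\zeta|}.\tag{11}$$
The first bound holds because $|1/x-\lambda\zeta|$ decreases in $x\in(0,1]$. The second is the triangle inequality. It implies that $\psi_\lambda\ge(1-x)/h$ always, and that $\psi_\lambda\ge e^{-2h}$ if $\operatorname{Re}(\lambda\zeta)\le1/2$. Since $nh=k$, all factors bounded by $e^{\pm2h}$ together change our estimates by at most $\kappa^k$.

*Step 3: the direction $\zeta=-1$.* Let $j=\max\{\ell-n_-,0\}$. The roots of $\Pi$ satisfy
$$\psi_\lambda\le\frac{1-x+2/N}{h}\le e^{2/(Kk)}\,\frac{1-x}{h},$$
and $e^{2\ell/(Kk)}\le e^k$ for large $n$. If $j>0$, then (9) and (11) give
$$|S(-x)|\ge(\kappa K)^{-k}\left(\frac h{1-x}\right)^j.$$
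By (10), it follows that
$$(h/\tau)^j\le(\kappa K^2)^k.\tag{12}$$
This also holds when $j=0$. In both cases $n_+\le4k+d+j$.

*Step 4: the direction $\zeta=e^{-i\omega}$.* Put $\Delta=\max\{1-x,w\}\le h$. The $n_-$ roots of $D$ with negative real part have $\operatorname{Re}(\lambda\zeta)\le1/2$. Each of its other roots satisfies
$$|1-\lambda x\zeta|\ge\max\{1-x,\ x|1-\lambda\zeta|\}\ge\Delta\delta_\lambda/2,$$
so $\psi_\lambda\ge\Delta\delta_\lambda/(3h)$. By Lemma A.1, each root of $D_\omega$ has $\psi_\lambda\le9\Delta/h$. Using (8), (9), and (11),
$$|S(x\zeta)|\ge(\kappa K)^{-k}\left(\frac{\Delta}{3e^{60}h}\right)^{4k+d+j}\left(\frac h{9\Delta}\right)^{4k}.$$
Now $\Delta/(3e^{60})\ge\tau$, and $(\tau/h)^d\ge N^{-d}\ge K^{-k}$ by (3). Together with (12), this gives
$$|S(x\zeta)|\ge(\kappa K^4)^{-k}\ge K^{-5k}.$$

At $x=1-\tau$, the $k$ roots equal to $\varrho e^{i\omega}$ satisfy the stronger bound $\psi_\lambda\le2\tau/h\le K^{-6}\cdot9\Delta/h$. So $|S((1-\tau)\zeta)|\ge K^{6k}K^{-5k}=K^k$, which contradicts (10). ∎

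*Proof of Theorem 4.1:* Draw $\omega$ uniformly from $[w,2w]$, and let $v=T(W_\omega)e$. Let $\Sigma$ be the covariance of $Pv$, averaged over $\omega$. It is positive definite on $\mathcal P$. Independently of $(\omega,e)$, draw $g\sim\mathcal N(0,10^4M\Sigma)$ in $\mathcal P$. For a constant $\beta$ chosen below, define $f\in\mathcal P$ and $b$, with $\deg b<M$, by
$$f=\frac{\beta z}{1-\varrho z}+g=\frac{zb(z)}{(1-\varrho z)^M}\pmod{z^N}.$$

*The systems.* Put $A_*=(1-\varrho z)^{4k}\Pi$, which has degree $n$, and take $H_0=H_\omega$.

- If $m\ge2n$, take $u=1/(1-z)$, $A_0=A_*(1-\varrho z)^M$, and $B_0=z(1-z)b$.
- Otherwise take $u=\chi/(1-\varrho z)^M$, $A_0=A_*$, and $B_0=zb/\chi$, with $\chi>0$ small enough that $|u(t)|\le1$.

In both cases the system lies in $\mathcal M(m,n,\eta)$ and the input is not random. The data are equivalent to
$$T(A_*)y=f+Pv+(I-P)v.$$

*The data are almost independent of $\omega$.* We modify this expression twice and track its joint law with $\omega$.

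First delete $Pv$. Given $(\omega,e)$, this shifts the Gaussian vector $f$. The average Kullback–Leibler divergence is
$$\frac{E[(Pv)^{\mathsf T}\Sigma^{-1}Pv]}{2\cdot10^4M}=\frac1{2\cdot10^4}.$$
By Pinsker's inequality, the total variation distance is at most $0.005$.

Next replace $(I-P)v$ by $(I-P)e$. By Lemma A.2, the divergence between these Gaussian vectors, given $\omega$, is at most $N(\kappa/(K\sqrt N))^2$. For large $K$, the total variation distance is again at most $0.005$.

The modified data $f+(I-P)e$ are independent of $\omega$. Lemma A.3 thus applies conditionally on the model computed from them. For the actual data, it follows that $2\Lambda\ge K^{hk/4}$ with probability at least $0.94$.

By (1) and the Cauchy–Schwarz inequality,
$$N\mathcal E_N\ge\frac N2\sum_{1\le t<N/2}S_t^2\ge(\Lambda-1)^2.$$
On the event just obtained, (3) therefore gives
$$\mathcal E_N(\hat\theta_N)\ge\frac{K^{hk/2}}{16N}\ge K^{hk/8}\ge(2m/n)^{c_1n}.\tag{13}$$

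*The plant numerator.* On $|z|=1/2$ we have $|W_\omega|\le(1+\kappa w)^{4k}\le2$, so the $t$th coefficient of $W_\omega$ has modulus at most $2^{t+1}$. By Lemma A.2, each coordinate of $(I-P)v$ has variance at most two. Hence $Eg_t^2\le\kappa m4^t$. By Chebyshev's inequality, there is $\beta_0=\kappa\sqrt m$ such that, with probability at least $0.99$,
$$|g_t|\le\beta_04^{t-1}\qquad\text{for }1\le t\le M.\tag{14}$$

Take $\beta=3\beta_0$. The polynomial $b-\beta(1-\varrho z)^{M-1}$ is the truncation, to degrees below $M$, of
$$(1-\varrho z)^M\sum_{t=1}^Mg_tz^{t-1}.$$
Assume (14) and let $|z|\le1/16$. The sum has modulus at most $4\beta_0/3$. The coefficient of $z^t$ in the product has modulus at most $2^M\beta_04^t$, so the discarded terms total at most $(4\beta_0/3)2^{-M}$. Thus
$$|b-\beta(1-\varrho z)^{M-1}|\le\tfrac83\beta_0|1-\varrho z|^M<\beta|1-\varrho z|^{M-1}.$$
So $b$ does not vanish for $|z|\le1/16$, and $|b(0)|\le4\beta_0$. These are the claimed properties of $B_0$.

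The events (13) and (14) hold together with probability at least $0.93$. Hence some fixed $(\omega,g)$ satisfying (14) gives (13) with probability at least $0.9$. ∎

## Appendix B: Proof of the Upper Bound

Take $\sigma=1$, and write $S$ also for the matrix $T(S)$. Let $s_1\ge\dots\ge s_N$ be its singular values. Their product is one, so $s_1\ge1$. Completing the square in a Gaussian integral gives
$$E\exp\left(\tfrac14\|e\|^2-\tfrac14\|Se+r\|^2\right)=\exp(-\Phi(\theta)),\tag{15}$$
where
$$\Phi(\theta)=\frac12\sum_{i=1}^N\log\frac{s_i+s_i^{-1}}2+\frac14r^{\mathsf T}(I+SS^{\mathsf T})^{-1}r.$$
Every term of $\Phi$ is nonnegative.

*Lemma B.1:* For $j\ge1$, let $\mathcal K_j$ consist of the models in $\mathcal M(m,n,1)$ with $\|S\|\le N^j$ and $\|r\|\le2N^{j+1}$. It has a subset of at most $N^{\kappa jm}$ models such that each $\theta\in\mathcal K_j$ has a $\theta'$ in the subset with $\|S-S'\|+\|r-r'\|\le N^{-3}$.

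*Proof:* We have $r=T(D/(CA))\,T(AG_0-B)u$. The vector $T(AG_0-B)u$ lies in a fixed space $\mathcal U$ of dimension at most $2m+1$.

Partition the unit disc into $N^{\kappa j}$ cells of diameter at most $N^{-j-8}$. Group the models according to the cells containing the roots of $A,C,D$, padding with zero roots where necessary. There are at most $N^{\kappa jm}$ groups. For $|\lambda'|\le1$,
$$\left\|T\left(\frac{1-\lambda z}{1-\lambda'z}\right)-I\right\|\le N|\lambda-\lambda'|.$$
Within a group, a product of at most $3m$ such matrices is within $N^{-j-6}$ of $I$, provided $N\ge6m$.

Fix a member $\theta^*$ of a group. Every other member has $\|S-S^*\|\le N^{-6}$, and its $r$ lies within $2N^{-5}$ of the space $T(D^*/(C^*A^*))\mathcal U$. Subdivide the group according to the orthogonal projection of $r$ onto this space, using at most $N^{\kappa jm}$ cells of diameter at most $N^{-5}$. Choose one model from each nonempty part. ∎

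*Proof of Theorem 4.2:* By (15) and Markov's inequality,
$$\Pr\{\|S'e+r'\|^2\le\|e\|^2+1\}\le\exp\left(\tfrac14-\Phi(\theta')\right).$$
Also, $\Pr\{\|e\|>N\}\le2^{N/2}\exp(-N^2/4)$. A union bound over the sets in Lemma B.1 gives an event of probability at least $1-N^{-m}$ on which:

- $\|e\|\le N$;
- for every $j$, each chosen $\theta'\in\mathcal K_j$ with $\|S'e+r'\|^2\le\|e\|^2+1$ has $\Phi(\theta')\le\kappa jm\log N$.

On this event, let $V_N(\theta)\le V_N(\theta_0)$, that is, $\|Se+r\|\le\|e\|$. Choose $j$ with $N^{j-1}\le\|S\|<N^j$. Then $\theta\in\mathcal K_j$, and its neighbor $\theta'$ satisfies $\|S'e+r'\|^2\le\|e\|^2+1$. From now on, let $s_i$ be the singular values of $S'$. Since $N^j\le2Ns_1$, there is an absolute integer $\kappa_1\ge1$ such that
$$\Phi(\theta')\le\kappa_1m\log(Ns_1).\tag{16}$$

Apply Lemma C.2 with $\nu=2n$ and $L=16\kappa_1pm$, which is allowed when $c_2\ge32\kappa_1$. It gives
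$$\frac L2\log\frac{s_1}{2\Gamma}\le\frac12\sum_{i\le L}\log\frac{s_i}2\le\Phi(\theta'),\qquad pm\le\Gamma\le(\kappa pm/n)^{4n}.$$
With (16), this yields $s_1\le2\Gamma(Ns_1)^{1/(8p)}$, and hence $s_1\le4\Gamma^2N^{1/(4p)}$.

For all $x>0$,
$$x^2-1-2\log x\le\kappa\max\{1,x^2\}\log\frac{x+x^{-1}}2,$$
as follows from continuity and the limits at $0$, $1$, and $\infty$. Since $\operatorname{tr}S'=N$ and $\sum_i\log s_i=0$, (1) gives
$$N\mathcal E_N(\theta')=\sum_i(s_i^2-1-2\log s_i)+\|r'\|^2\le\kappa s_1^2\Phi(\theta')\le\kappa\Gamma^6N^{1/p}.$$
The last step uses (16), $pm\le\Gamma$, and $\log N\le2pN^{1/(2p)}$.

Finally, (1) and the triangle inequality give $\sqrt{N\mathcal E_N(\theta)}\le\sqrt{N\mathcal E_N(\theta')}+1$. The theorem follows. ∎

## Appendix C: Bounds for Rational Filters

The first lemma shows that a large value of a filter inside the disc is already reflected in its first $N/2$ coefficients.

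*Lemma C.1:* Let $S$ be a product of at most $\nu$ factors $(1-\lambda z)^{\pm1}$ with $|\lambda|\le1$, and let $\Lambda=\sum_{t<N/2}|S_t|$. Let $|\zeta|=1$, $2/N\le\tau<1$, and $\mu=\min_{0\le x\le1-\tau}|S(x\zeta)|$. Then
$$2\Lambda\ge\min\left\{|S((1-\tau)\zeta)|,\ \mu e^{N\tau/2}/\nu\right\}.$$

*Proof:* Put $N_1=\lceil N/2\rceil$, $f=\sum_{t<N_1}S_tz^t$, and $U=zS'/S$, where primes denote derivatives. The coefficients of $U$ have modulus at most $\nu$. The series $zf'-Uf$ has no terms of degree below $N_1$, and its other coefficients have modulus at most $\nu\Lambda$. For $0<x\le1-\tau$, it follows that
$$|(f/S)'(x\zeta)|\le\frac{\nu\Lambda x^{N_1-1}}{\tau\mu}.$$
Integrate from zero, where $f/S=1$, and use $|f|\le\Lambda$ and $N_1\tau\ge1$. This gives
$$1\le\frac{\Lambda}{|S((1-\tau)\zeta)|}+\frac{\nu\Lambda e^{-N\tau/2}}{\mu}.$$
One of the two terms is at least $1/2$. ∎

The second lemma shows that a very large singular value is accompanied by many other large ones.

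*Lemma C.2:* Let $S$ be a ratio of real polynomials of degree at most $\nu\ge1$, both with constant term one. Assume that the roots of the denominator lie in the closed unit disc. If $\nu\le L\le N/2$, the singular values of $T(S)$ satisfy
$$(s_1\cdots s_L)^{1/L}\ge s_1/\Gamma,\qquad\Gamma=2\sqrt L\,4^\nu\binom{4L+\nu}{\nu}.$$
Moreover, $L\le\Gamma\le(\kappa L/\nu)^{2\nu}$.

*Proof:* Let $b=\lfloor N/(2L)\rfloor$, so that $2Lb\le N\le4Lb$. Split a leading right singular vector into at most $4L$ blocks of length at most $b$. Moving an input block to the start of the record cannot decrease its output norm. Hence some real unit signal $x$ of degree less than $b$ has $\|T(S)x\|\ge s_1/(2\sqrt L)$.

Let $F(z)=\prod(1-\lambda^bz)$, the product being over the $\nu$ roots of the denominator, padded with zeros. Then $Y=F(z^b)Sx$ is a polynomial of degree less than $(\nu+1)b$. The moduli of the first $N$ coefficients of $1/F(z^b)$ sum to at most $\binom{4L+\nu}\nu$. Therefore
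$$\|Y\|\ge4^\nu s_1/\Gamma.$$

Consider the $L$ inputs $z^{ib}F(z^b)x$ for $0\le i<L$. They form a matrix of norm at most $2^\nu$, because the signals $z^{ib}x$ are orthonormal. Their outputs are $z^{ib}Y$, and none is truncated. The Gram determinant $\mathcal G$ of the outputs thus satisfies
$$\mathcal G\le4^{\nu L}(s_1\cdots s_L)^2.$$

Write $Y=\sum_{a<b}z^aY^{(a)}(z^b)$ with $\deg Y^{(a)}\le\nu$. By the Fejér–Riesz theorem [5], there is a polynomial $f$ of degree at most $\nu$, nonvanishing for $|z|<1$, such that $|f|^2=\sum_a|Y^{(a)}|^2$ on the unit circle. Factoring $f$ shows that $\|Y\|=\|f\|\le2^\nu|f(0)|$.

The shifts $z^if$, $0\le i<L$, have the same Gram matrix as the outputs. Their first $L$ coefficients form a triangular matrix with diagonal $f(0)$. The Cauchy–Binet formula gives
$$\mathcal G\ge|f(0)|^{2L}\ge(2^{-\nu}\|Y\|)^{2L}.$$
Combining the last three displays proves the main inequality. The bounds on $\Gamma$ follow from $L\le\binom{4L+\nu}{\nu}\le(5eL/\nu)^\nu$. ∎
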